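# A Short Proof of the Equivalence Between Real Phase Retrieval and a Sparse Representation Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Balan, Casazza and Edidin showed that, for a finite real frame, recovering a signal from the magnitudes of its coefficients amounts to minimizing an $\ell^p$ cost, $0\le p<1$, over an affine space. This note gives a short, self-contained proof of their theorem. The feasible vectors are parametrized by the signals, and one scalar inequality shows that the minimizers correspond exactly to the signals with the given magnitudes. Both directions of the theorem follow. For the zero signal, the two minimizers in the original statement coincide.**

***Index Terms*— real frames, phase retrieval, $\ell^p$ minimization**

## I. Introduction

In [2] Balan, Casazza and Edidin asked when a vector is determined, up to a global phase, by the magnitudes of its frame coefficients. A **frame** for $\mathbb{R}^N$ means here a finite spanning family $\mathcal{F}=\{f_1,\ldots,f_M\}$, and the measurements are given by

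$$\mathbb{M}:\mathbb{R}^N/\{\pm1\}\to\mathbb{R}^M,\qquad \mathbb{M}(\hat x)=(|\langle x,f_k\rangle|)_{1\le k\le M},$$

where $\hat x=\{x,-x\}$. Their answer in the real case is the following.

**Theorem 1.1 ([2]):** The map $\mathbb{M}$ is injective exactly when, however $\mathcal F$ is split into two parts, at least one part spans $\mathbb{R}^N$. $\Diamond$

In [3] the same authors turned the inversion of $\mathbb{M}$ into an optimization problem. To each $a$ in the range of $\mathbb{M}$ they attached an $\ell^p$ minimization under linear constraints. They proved that $a$ determines the signal up to sign if and only if this problem has at most two solutions, and that the signal can then be read off from either solution. This is Theorem 3.1 below.

Their proof, the only earlier one we know of, builds a candidate minimizer and compares it with its perturbations by kernel vectors. The comparison divides the supports into four index sets and matches two of them by an involution. A second analysis of supports handles the case of equality, and a further argument gives the converse.

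A related construction appears in complexity theory. Ge, Jiang and Ye [4] proved that $\ell^p$ minimization is NP-hard, and their reduction from the partition problem amounts to this statement.

**Theorem 1.2 ([4]):** Let $w\in\mathbb{Z}^M$ and $0<p<1$. Over all nonnegative $t,s\in\mathbb{R}^M$ with $\langle w,t-s\rangle=0$ and $t_k+s_k=1$ for every $k$, the minimum of $\sum_k(t_k^p+s_k^p)$ is at least $M$. It equals $M$ exactly when the entries of $w$ can be split into two groups with the same sum. $\Diamond$

The idea there is to bound the cost of each pair $(t_k,s_k)$ by means of its prescribed sum. In this note we apply that idea to the problem of [3], after parametrizing the feasible set by the signal itself. Every feasible vector is then compared with one constant, and no supports need to be tracked. Theorems 1.1 and 1.2 are quoted as background, and the proof uses neither.

## II. Notations

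We keep the notation of [3]. The $N\times M$ matrix $F$ has columns $f_1,\ldots,f_M$, and so has rank $N$. Put $G=(FF^T)^{-1}F$, the matrix of the canonical dual frame, and $P=F^TG$. Since $GF^T=I_N$, for $v\in\mathbb{R}^M$ we have

$$(I-P)v=0\iff v=F^Ty\ \text{ for some }y\in\mathbb{R}^N, \tag{1}$$

and in that case $y=Gv$.

Absolute values and inequalities of vectors are taken entrywise. Given $a\in Ran\,\mathbb{M}$, let

$$S=\{y\in\mathbb{R}^N\ ;\ |F^Ty|=a\}.$$

Thus $S$ is nonempty, and it is the union of the classes in $\mathbb{M}^{-1}(a)$. Set

$$A=\begin{bmatrix}I&I\\ I-P&-(I-P)\end{bmatrix},\qquad K=\begin{bmatrix}0&I\\ I&0\end{bmatrix},\qquad \alpha=\begin{bmatrix}a\\0\end{bmatrix}. \tag{2}$$

The upper and lower halves of a vector $u\in\mathbb{R}^{2M}$ are denoted by $t$ and $s$.

Finally, let $\Phi_p(v)=\sum_k|v_k|^p$, with the convention $0^0=0$. Then $\|v\|_p=\Phi_p(v)^{1/p}$ for $p>0$, while $\|v\|_0=\Phi_0(v)$ counts the nonzero entries. In both cases $\|\cdot\|_p$ and $\Phi_p$ have the same minimizers on any set.

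## III. Main Result

**Theorem 3.1 (Balan, Casazza and Edidin [3]):** For $a\in Ran\,\mathbb{M}$ and $0\le p<1$, consider the problem

$$\text{minimize }\ \|u\|_p\quad\text{subject to}\quad Au=\alpha,\quad u\in\mathbb{R}^{2M}. \tag{3}$$

1) Suppose $\mathbb{M}^{-1}(a)=\{\hat x\}$. Then there is a vector $u=[t^T\ s^T]^T$, the same for all $p\in[0,1)$, such that the solutions of (3) are exactly $u$ and $Ku$. It satisfies $a=|t+s|$ and $\hat x=\{G(t-s),-G(t-s)\}$. The two solutions are distinct if and only if $a\ne0$.

2) Suppose that (3) has at most two solutions for some $p\in[0,1)$. Then $\mathbb{M}^{-1}(a)$ is a single point. $\Diamond$

The only estimate we need is the classical subadditivity of $|\cdot|^p$, which is also used in [3]. We write it as follows: for real $b,c$ and $0\le p<1$,

$$|b|^p+|c|^p\ge|b+c|^p,\quad\text{with equality if and only if }\ |b-c|=|b+c|. \tag{4}$$

To check this, note that $|b-c|=|b+c|$ means $bc=0$, in which case equality is clear. If $bc\neq0$, put $r=|b|+|c|$. The numbers $|b|/r$ and $|c|/r$ lie in $(0,1)$ and add up to $1$, and each increases strictly when raised to the power $p$. Hence $|b|^p+|c|^p>r^p\ge|b+c|^p$.

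**Proof of Theorem 3.1**

By (1), the constraint $Au=\alpha$ says that $t+s=a$ and $t-s=F^Ty$ for some $y$. So the feasible vectors are exactly

$$U(y)=\frac12\begin{bmatrix}a+F^Ty\\ a-F^Ty\end{bmatrix},\qquad y\in\mathbb{R}^N. \tag{5}$$

The map $U$ is injective, because $y=G(t-s)$. Apply (4) to each pair $(t_k,s_k)$ and sum over $k$. Since $a\ge0$, this gives

$$\Phi_p(U(y))\ge\Phi_p(a),\quad\text{with equality if and only if }\ |F^Ty|=a. \tag{6}$$

The bound is attained because $S$ is nonempty. Therefore, for every $p\in[0,1)$,

$$U\text{ maps }S\text{ bijectively onto the set of solutions of (3).} \tag{7}$$

*Part 1).* Here $S=\{x,-x\}$, so the solutions are $u=U(x)$ and $U(-x)=Ku$. They do not depend on $p$, and (5) gives $|t+s|=a$ and $G(t-s)=x$. They coincide exactly when $x=0$, that is, when $a=0$.

*Part 2).* By (7), the nonempty set $S$ has at most two elements. Two different classes $\{y,-y\}$ together contain at least three vectors, so $S$ is a single class.

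Q.E.D. $\Diamond$

*Remark 1:* The statement in [3] speaks of exactly two solutions without excluding $a=0$. For $a=0$ the zero vector is feasible and is the only minimizer, so $u=Ku=0$. The last sentence of part 1) records this exception. It is the only change we have made to the content of the theorem.

*Remark 2:* For $y\in S$, the halves of $U(y)$ are $\frac12(|F^Ty|\pm F^Ty)$. These are the positive and negative parts of $F^Ty$, from which the proof in [3] starts. In particular, every solution of (3) is nonnegative.

*Remark 3:* The parametrization also explains the failure at $p=1$ observed in [3]. From $|b|+|c|=\max(|b+c|,|b-c|)$ we get

$$\|U(y)\|_1=\sum_{k=1}^M\max\big(a_k,|\langle y,f_k\rangle|\big).$$

So the $\ell^1$ minimizers are the vectors $U(y)$ with $|F^Ty|\le a$. These $y$ form the feasible polytope of the convex relaxation studied by Bahmani and Romberg [1] and by Goldstein and Studer [5]. It contains the segment from $-x$ to $x$ for each $x\in S$, so there are infinitely many minimizers when $a\neq0$.

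Statement (7) assumes no uniqueness, so it also counts the solutions when reconstruction is ambiguous.

**Corollary 3.2:** Let $a\in Ran\,\mathbb{M}$ be nonzero and let $0\le p<1$. If $\mathbb{M}^{-1}(a)$ has $n$ points, then (3) has exactly $2n$ solutions. They do not depend on $p$, and the optimal value is $\|a\|_p$.

Indeed, $0\notin S$, so $S$ has $2n$ elements, and (6) and (7) apply. Applying Theorem 3.1 to every $a$ recovers the injectivity criterion of [3].

**Corollary 3.3:** Fix $0\le p<1$. The map $\mathbb{M}$ is injective if and only if (3) has at most two solutions for each $a\in Ran\,\mathbb{M}$.

## IV. Conclusions

For a real frame and $a\in Ran\,\mathbb{M}$, the feasible set of (3) is an affine copy of the signal space. On it the $\ell^p$ cost, $0\le p<1$, is at least $\|a\|_p$, with equality exactly at the signals whose coefficients have magnitudes $a$. This one fact gives both directions of the theorem of [3] and the number of minimizers in general. It replaces the perturbation argument and both support analyses of the original proof.
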